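# A sharp complexity threshold for non-interior continuation for $P_0$-LCP based on a SSPM-function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving the equations that the smoothing symmetric perturbed minimum function (SSPM-function) with parameter $\mu$ associates with a linear complementarity problem whose $n\times n$ matrix $M$ is a $P_0$-matrix. Let $\rho(M)$ be the complex structured singular value of the Cayley transform of $M$. For fixed $\mu>0$, a continuation method with adaptive scaling solves these equations to any given tolerance in polynomial time if $\rho(M)\le(1+2\mu)(1+O(n^{-1}\log n))$. If the last factor is replaced by $1+n^{\delta-1}$ with a fixed $\delta>0$, the task is at least as hard as solving arbitrary $P$-matrix linear complementarity problems exactly. The main step shows that the absence of complex zeros of a determinant yields one diagonal scaling which bounds the inverses of all real Newton matrices at once.

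*Keywords:* non-interior continuation method, linear complementarity, $P_0$-matrix, structured singular value, uniform nonsingularity, polynomial complexity

*MSC 2020:* 90C33, 90C60, 65K05

## 1. Introduction

Given a $P_0$-matrix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem ($P_0$-LCP) asks for $x\in\mathbb R^n$ such that

$$x\ge0,\qquad y:=Mx+q\ge0,\qquad x^\top y=0. \tag{1}$$

The special case of a $P$-matrix is denoted by $P$-LCP. No polynomial algorithm is known for it [10], [14].

Non-interior continuation methods replace (1) by smooth equations depending on a parameter; see [3], [16]. For the $P_0$ case, Huang, Han, Xu and Zhang [12] combined smoothing with a symmetric perturbation. Fang [9] based a method of this kind on the SSPM-function

$$\varphi(\mu,a,b)=(1+2\mu)(a+b)-\sqrt{(a-b)^2+4\mu^2}$$

and on the system

$$\Phi(\mu,x):=\big(\varphi(\mu,x_i,y_i)\big)_{i=1}^n=0. \tag{2}$$

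For $\mu>0$, the map in (2) is coercive and its Jacobians are nonsingular. This gives convergence, but no useful bound on the number of iterations, since the inverse Jacobians may be exponentially large. Rate estimates usually assume uniform nonsingularity or involve a condition number [2], [3].

Polynomial bounds are known for monotone and nearly monotone problems. Dai, Diao, Liu and Zhang [6] obtained one for a smoothing Newton method in symmetric cone programming. Interior point methods are polynomial in the input length and the handicap of $M$ [13]. E.-Nagy and Végh [8] replaced the handicap by its best value under diagonal scaling, and Ma, Végh and Vladu [14] reduced the dependence to a square root. Even the best value can be exponential.

We ask how much symmetric perturbation makes (2) tractable. The factor $1/(1+2\mu)$ acts like a discount factor, and a fixed discount suffices for turn-based stochastic games [11]. For (2) the answer depends on complex zeros. Define

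$$\frac1{\rho(M)}:=\inf\big\{\|\Delta\|:\ \Delta\text{ complex diagonal},\ \det\big(I-\Delta+(I+\Delta)M\big)=0\big\}, \tag{3}$$

with $\rho(M)=0$ if there is no such $\Delta$. Call a task *$P$-LCP-hard* if the exact solution of $P$-LCP with integer data reduces to it in polynomial time. For rational data we prove the following.

(i) Fix $\mu>0$ and $C>0$. If $\rho(M)\le(1+2\mu)(1+Cn^{-1}\log n)$, then (2) can be solved to tolerance $\tau$ in time polynomial in the input length and $\log(1/\tau)$ (Theorem 4.4).

(ii) Fix $\mu>0$ and $\delta\in(0,1)$. On $P$-matrices with $\rho(M)\le(1+2\mu)(1+n^{\delta-1})$, the same task is $P$-LCP-hard, already for $\tau=1$ (Corollary 5.4).

(iii) The transition is unconditional for the Newton matrices. Fix $\mu>0$ and let $0\le\varepsilon\le1$. Over all $M$ with $\rho(M)\le(1+2\mu)(1+\varepsilon)$, the worst-case uniform nonsingularity constant after the best diagonal scaling is $e^{\Theta(\varepsilon n)}$, up to polynomial factors (Theorem 4.3 and Proposition 5.2).

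(iv) Suppose that $\det(M+Z)\ne0$ whenever the diagonal matrix $Z$ has entries with positive real parts. Then a point with $|\min\{x_i,y_i\}|\le\varepsilon\max\{x_i,y_i\}$ for all $i$ can be found in time polynomial in the input length and $1/\varepsilon$. For general $P$-matrices this is $P$-LCP-hard for $\varepsilon=1/4$ (Corollaries 4.5 and 5.4).

(v) If $\rho(M)<1$, then (1) can be solved exactly in time polynomial in the input length and $1/(1-\rho(M))$ (Corollary 4.5).

Several ingredients come from earlier work. The quantity (3) is Doyle's structured singular value [7], [15] of the Cayley transform of $M$. Zero-free regions are a familiar source of efficient counting algorithms [1]. Rump's bound on cycle products [17] gives a good scaling of a *single* inverse Newton matrix, and [14] uses such scalings, changing from one iterate to the next. Learning a scaling from failed runs is the idea of [8]. The new step is Lemma 4.2, which produces one scaling for *all* Newton matrices.

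Section 2 contains preliminaries and rewrites (2). Section 3 presents the algorithm, and Section 4 bounds its complexity. The lower bounds are proved in Section 5, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $e_j$ for the $j$th unit vector. The entries of a diagonal matrix $\Delta$ are $\Delta_j$. The set of real diagonal matrices with $\|\Delta\|\le r$ is $\mathcal D_r$.

## 2. Preliminaries and the SSPM-function

### 2.1. Preliminaries

**Definition 2.1.** A real matrix is a $P_0$-matrix (a $P$-matrix) if all its principal minors are nonnegative (positive).

Recall that $M$ is a $P_0$-matrix if and only if $M+Z$ is nonsingular for every positive diagonal $Z$ [13]. We refer to [5] for the basic theory.

**Definition 2.2.** The handicap of $M$ is the least $\kappa\ge0$ such that, for all $x$,

$$\sum_i\big(-x_i(Mx)_i\big)_+\le(1+4\kappa)\sum_i\big(x_i(Mx)_i\big)_+.$$

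A *cycle product of length $k$* of a matrix $W$ is $\prod_{l=1}^kW_{i_li_{l-1}}$, where $i_1,\dots,i_k$ are distinct and $i_0=i_k$. The next lemma is classical; see [14, Section 2.4].

**Lemma 2.3.** *Let $W$ be a nonnegative matrix and $\Lambda\ge1$. There is $p>0$ with $W_{ij}p_j\le\Lambda p_i$ for all $i,j$ if and only if, for every $k$, all cycle products of length $k$ are at most $\Lambda^k$. In that case one can take $1\le p_i\le\max\{1,\max_{j,l}W_{jl}\}^n$.*

*Proof.* For necessity, multiply the inequalities along a cycle. For sufficiency, let $p_i$ be the largest product of entries of $W/\Lambda$ along a walk ending at $i$, the empty walk included. A simple path attains this maximum. ∎

### 2.2. The SSPM-function in Cayley form

Let $M$ be a $P_0$-matrix and $\mu\ge0$. Put

$$\gamma=\frac1{1+2\mu},\qquad A=(I-M)(I+M)^{-1},\qquad B=\gamma A,\qquad b=-2(I+M)^{-1}q.$$

The variables $s=x+y$ and $d=x-y$ satisfy $d=As+b$, and $x=(I+M)^{-1}(s-q)$. With $u=s/\gamma$ we have $\Phi(\mu,x)=G_{2\mu}(u)$, where

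$$G_\sigma(u)_i:=u_i-\sqrt{d_i^2+\sigma^2},\qquad d=Bu+b. \tag{4}$$

We also use $G_0$, which is perturbed but not smoothed. For all $u,u'$, divided differences give

$$G_\sigma(u)-G_\sigma(u')=(I-\Delta B)(u-u')\quad\text{for some }\Delta\in\mathcal D_1. \tag{5}$$

Moreover,

$$(I-\Delta A)(I+M)=I-\Delta+(I+\Delta)M. \tag{6}$$

Hence $I-\Delta A$ is nonsingular for all complex diagonal $\Delta$ with $\|\Delta\|<1/\rho(M)$.

**Lemma 2.4.** *Let $M$ be a $P_0$-matrix.*

(i) *$I-\Delta B$ is nonsingular for all real diagonal $\Delta$ with $\|\Delta\|<1+2\mu$.*

(ii) *$\rho(M)\le1$ if and only if $\det(M+Z)\ne0$ for all diagonal $Z$ with $\operatorname{Re}Z_j>0$.*

(iii) *$\rho(M)\le4n/\pi$.*

*Proof.* For $\|\Delta\|<1$, the right side of (6) is $(I+\Delta)(M+Z)$ with $Z_j=(1-\Delta_j)/(1+\Delta_j)$. This Möbius map sends $(-1,1)$ onto $(0,\infty)$ and the unit disc onto the right half-plane, which proves (i) and (ii).

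If $\|\Delta\|<\tan(\pi/(4n))$, then $|\arg Z_j|<\pi/(2n)$. The polynomial $\det(M+Z)$ has nonnegative coefficients and contains the monomial $Z_1\cdots Z_n$. Its real part is therefore positive, and (iii) follows. ∎

Whenever the inverses exist, define

$$K(\Delta)=B(I-\Delta B)^{-1}=(I-B\Delta)^{-1}B,\qquad W^r_{ij}=\max_{\Delta\in\mathcal D_r}|K_{ij}(\Delta)|.$$

We shall use the identities

$$(I-\Delta B)^{-1}=I+\Delta K,\qquad K=B(I+\Delta K),\qquad \frac{\partial K_{ij}}{\partial\Delta_l}=K_{il}K_{lj}. \tag{7}$$

Both $D(\Delta):=\det(I-\Delta B)$ and $D(\Delta)K_{ij}(\Delta)$ are affine in each $\Delta_l$ separately.

**Lemma 2.5.** *Let $R>1$, and let $I-\Delta B$ be nonsingular for all real diagonal $\Delta$ with $\|\Delta\|<R$. Put $\omega=(1+\|B\|)R/(R-1)$.*

(i) *$D$ is positive on this cube. If one entry $t$ of $\Delta$ is replaced by a number $t'$ between $0$ and $t$, then $D$ is multiplied by at most $(R-|t'|)/(R-|t|)$.*

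(ii) *For $\Delta\in\mathcal D_1$, the norms of $(I-\Delta B)^{-1}$ and $K(\Delta)$ are at most $\omega^n$.*

(iii) *$G_\sigma$ has a unique zero $u^*$, and $\|u-u^*\|\le\omega^n\|G_\sigma(u)\|$.*

*Proof.* Part (i) holds because $D(0)=1$ and $D$ is affine and without zeros on $(-R,R)$ in each entry. It gives $D\ge(1-1/R)^n$ on $\mathcal D_1$. Since $\|(I-\Delta B)^{-1}\|\le(1+\|B\|)^{n-1}/D(\Delta)$, we obtain (ii). By (ii) and (5), the map $G_\sigma$ is injective and proper. It is therefore onto, by invariance of domain, and (iii) follows. ∎

The exponential bound (ii) will enter the complexity only through its logarithm. The quantity that matters is the following uniform nonsingularity constant.

**Definition 2.6.** Let $\Lambda\ge1$. The matrix $B$ is *$\Lambda$-balanced* if $K$ is defined on $\mathcal D_1$ and there is $p>0$ such that $W^1_{ij}p_j\le\Lambda p_i$ for all $i,j$.

With $P=\operatorname{diag}(p)$, this gives $\|P^{-1}K(\Delta)P\|\le n\Lambda$ and $\|P^{-1}(I-\Delta B)^{-1}P\|\le1+n\Lambda$ for all $\Delta\in\mathcal D_1$.

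## 3. The algorithm and its well-definedness

The algorithm keeps $\mu$ fixed and reduces a second smoothing parameter $\nu>0$. For weights $p>0$, put

$$F_i(u,\nu)=u_i-\sqrt{d_i^2+\sigma^2+\nu^2p_i^2}+\nu p_i,\qquad d=Bu+b.$$

The Jacobian with respect to $u$ is $I-\Delta B$, where

$$\Delta_i=\frac{d_i}{\sqrt{d_i^2+\sigma^2+\nu^2p_i^2}}. \tag{8}$$

**Algorithm 3.1** (Non-interior continuation with adaptive scaling).

*Step 0.* Given $\sigma\ge0$, $\tau\in(0,1]$ and $\Lambda\ge1$, set $\alpha=1/(8n^2\Lambda^2)$ and $p=(1,\dots,1)^\top$.

*Step 1.* Set $u=0$ and $\nu=(1+\sigma+\|b\|_\infty)/\alpha$.

*Step 2.* If $2\nu\|p\|_\infty\le\tau$, stop.

*Step 3.* Compute $\Delta$ by (8) and $K=K(\Delta)$. If $|K_{ij}|p_j>2\Lambda p_i$ for some $i,j$, double this $p_i$ and go to Step 1.

*Step 4.* Replace $u$ by $u-(I+\Delta K)F(u,\nu)$, and then replace $\nu$ by $(1-\alpha/2)\nu$. Go to Step 2.

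An iteration needs one matrix inversion and no line search.

**Lemma 3.2.** *Under the hypothesis of Lemma 2.5, Algorithm 3.1 is well-defined, and at Step 2 we always have $|F_i(u,\nu)|\le\alpha\nu p_i$ for all $i$. If it stops, then $\|G_\sigma(u)\|_\infty\le\tau$.*

*Proof.* The matrix (8) lies in $\mathcal D_1$, so $K$ exists. After Step 1, $|F_i|\le|b_i|+\sigma\le\alpha\nu p_i$.

The Newton step changes $d$ by $-KF$. Since the test in Step 3 was passed, $|(KF)_i|\le2n\Lambda\alpha\nu p_i$. The second derivative of the square root with respect to $d_i$ is at most $1/(\nu p_i)$. The new residual is thus at most

$$\frac{(2n\Lambda\alpha\nu p_i)^2}{2\nu p_i}=\frac{\alpha\nu p_i}4.$$

As $0\le\partial F_i/\partial\nu\le p_i$, the update of $\nu$ adds at most $\alpha\nu p_i/2$. The invariant follows from $3/4<15/16\le1-\alpha/2$. Finally, $|F_i(u,\nu)-G_\sigma(u)_i|\le\nu p_i$, which gives the last assertion. ∎

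**Theorem 3.3.** *Assume the hypothesis of Lemma 2.5, and let $B$ be $\Lambda$-balanced. Then Algorithm 3.1 keeps $\|p\|_\infty\le\omega^{n^2}$ and stops after $O(n^7\Lambda^2\ell^2)$ iterations, where*

$$\ell=\log_2\big(2n\Lambda\omega(1+\sigma+\|b\|_\infty)/\tau\big).$$

*Proof.* By Lemmas 2.3 and 2.5, Definition 2.6 holds with a vector $p^*$ satisfying $1\le p_i^*\le\omega^{n^2}$. Initially $p\le p^*$. If $p\le p^*$ and $p_i$ is about to be doubled, then

$$2p_i<|K_{ij}|p_j/\Lambda\le W^1_{ij}p_j^*/\Lambda\le p_i^*.$$

So $p\le p^*$ throughout, and there are at most $n^3\ell$ doublings. Between consecutive doublings, and after the last one, Step 2 allows only $O(\alpha^{-1}n^2\ell)$ iterations. ∎

**Remark 3.4.** The value of $\Lambda$ need not be known. One tries $\Lambda=1,2,4,\dots$ and abandons a trial when $\|p\|_\infty$ exceeds $\omega^{n^2}$; any upper bound for $\omega$ may be used here. By Lemma 2.4 one may take $R=1+2\mu$ when $\mu>0$. In particular, $\rho(M)$ is never computed. Computing structured singular values is NP-hard in general [19].

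**Remark 3.5.** For rational data, each iteration can be carried out in polynomial time. The proof of Lemma 3.2 leaves room for an additional error $\alpha\nu p_i/8$ in each residual. The proof of Theorem 3.3 permits any rational $\Delta\in\mathcal D_1$ in Step 3, and Lemma 2.5 bounds all iterates and inverses. Hence it suffices to compute $u$, $\nu$, $\Delta$ and $F$ with a number of bits polynomial in $n$ and $\ell$.

## 4. Convergence analysis

It remains to bound $\Lambda$. In the next two lemmas we assume that, for some $\eta\in(0,1]$,

$$I-\Delta B\ \text{ is nonsingular for all complex diagonal }\Delta\text{ with }\|\Delta\|<1+\eta. \tag{9}$$

This is equivalent to $\gamma\rho(M)\le1/(1+\eta)$. Complex numbers are used only in the first lemma, where the real and imaginary parts of a vector carry two different real matrices $\Delta$.

**Lemma 4.1.** *Under (9), for $r\le1+\eta/2$ and all $j,k$ we have $W^r_{jk}W^r_{kj}\le4/\eta^2$.*

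*Proof.* Condition (9) has the following consequence. If $z\in\mathbb C^n$ is nonzero and $|z_l|\le c|(Bz)_l|$ for all $l$, then $c\ge1+\eta$.

Let $\Delta,\Delta'\in\mathcal D_r$ attain $W^r_{jk}$ and $W^r_{kj}$, which we may assume positive. Put $v=K(\Delta)e_k$ and $v'=K(\Delta')e_j$.

If $j=k$, take $z=e_j+\Delta v$. By (7), $Bz=v$, so $r+1/W^r_{jj}\ge1+\eta$. This gives the claim.

If $j\ne k$, put $t=(W^r_{jk}/W^r_{kj})^{1/2}$, $\lambda=(W^r_{jk}W^r_{kj})^{1/2}$ and

$$z=(e_k+\Delta v)+\mathrm i\,t\,(e_j+\Delta'v').$$

Then $Bz=v+\mathrm itv'\ne0$. Since $v$ and $v'$ are real,

$$|\Delta_lv_l+\mathrm it\Delta'_lv'_l|\le r|(Bz)_l|,\qquad|(Bz)_j|\ge|v_j|=\lambda t,\qquad|(Bz)_k|\ge t|v'_k|=\lambda.$$

Thus $|z_l|\le(r+1/\lambda)|(Bz)_l|$ for all $l$, and so $1/\lambda\ge\eta/2$. ∎

The next lemma shows that a large response from $i$ to $j$ and a large response from $j$ to $k$ can be joined, although they occur for different matrices $\Delta$.

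**Lemma 4.2.** *Assume (9), and let $r,h>0$ with $r+h\le1+\eta/2$. Then, for all $i,j,k$, not necessarily distinct,*

$$W^{r+h}_{ki}\ \ge\ \frac{h\eta^2}{240n}\,W^r_{kj}\,W^r_{ji}.$$

*Proof.* We may assume that the right side is positive. Put $C=4/\eta^2$. Let $\Delta''\in\mathcal D_r$ attain $W^r_{kj}$, and let $\Delta'$ maximize

$$|K_{ji}(\Delta)|\exp\Big(-\frac1{3n}\sum_l|\Delta_l-\Delta_l''|\Big) \tag{10}$$

over $\mathcal D_r$. Write $K'=K(\Delta')$, $K''=K(\Delta'')$, $v'=K'e_i$ and $v''=K''e_j$. Since $2r\le3$, the exponential factor in (10) lies in $[1/3,1]$. Hence

$$|v'_j|\ge W^r_{ji}/3. \tag{11}$$

Let $S=\{l:\Delta'_l\ne\Delta''_l\}$. For $l\in S$, moving $\Delta'_l$ towards $\Delta''_l$ stays in $\mathcal D_r$ and cannot increase (10). Taking the logarithmic derivative and using (7), we get

$$|K'_{jl}|\,|v'_l|\ge\frac{|v'_j|}{3n}.$$

By Lemma 4.1, $|K'_{jl}|\,|v''_l|=|K'_{jl}|\,|K''_{lj}|\le C$. Consequently,

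$$|v'_j|\,|v''_l|\le3nC\,|v'_l|\qquad(l\in S\cup\{j\}), \tag{12}$$

where the case $l=j$ follows directly from $|K''_{jj}|\le\sqrt C$.

Now let $v=v'+tv''$, where $|t|=h|v'_j|/(20nC)$ and the sign of $t$ is chosen so that $|v_k|\ge|t|\,|v''_k|$. By (7),

$$v=B(e_i+\Delta'v+w),\qquad w:=t\big(e_j+(\Delta''-\Delta')v''\big).$$

The vector $w$ vanishes outside $S\cup\{j\}$. For $l\in S\cup\{j\}$, inequality (12) gives $|tv''_l|\le(3h/20)|v'_l|$. Therefore $|v_l|\ge|v'_l|/2$ and

$$|w_l|\le\Big(\frac h{20}+3\cdot\frac{3h}{20}\Big)|v'_l|\le h|v_l|.$$

So $w=Ev$ for some $E\in\mathcal D_h$, and hence $v=K(\Delta'+E)e_i$. It follows that $W^{r+h}_{ki}\ge|v_k|\ge|t|\,W^r_{kj}$. Together with (11), this proves the lemma. ∎

**Theorem 4.3** (Uniform nonsingularity). *Let $M$ be a $P_0$-matrix.*

(i) *If $\mu\ge0$, $0<\eta\le1$ and $\rho(M)\le(1+2\mu)/(1+\eta)$, then $B$ is $\Lambda$-balanced with $\Lambda=480n^2/\eta^3$.*

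(ii) *If $\mu>0$, $\varepsilon\ge0$ and $\rho(M)\le(1+2\mu)(1+\varepsilon)$, then $B$ is $\Lambda$-balanced with*

$$\Lambda=3000\,n^5\chi^3(1+\varepsilon\chi)^{n+1},\qquad\chi:=1+1/\mu.$$

*Proof.* (i) Take a cycle $i_0,\dots,i_k=i_0$ with $k\le n$, and put $h=\eta/(2n)$. The constant in Lemma 4.2 is then $1/\Lambda$. Since $W^r$ is nondecreasing in $r$, applying that lemma $k-1$ times gives

$$\Lambda^{1-k}\prod_{l=1}^kW^1_{i_li_{l-1}}\le W^{1+(k-1)h}_{i_0i_0}.$$

By Lemma 4.1 the right side is at most $2/\eta\le\Lambda$. Now apply Lemma 2.3.

(ii) Put $\eta=1/(n\chi)$ and $r=1/((1+\varepsilon)(1+\eta))$. The matrix $rB$ satisfies (9), which is all that the proof of (i) used. Hence there is $p>0$ with

$$W^r_{ij}p_j\le480n^2\eta^{-3}r^{-1}p_i\le960\,n^5\chi^3(1+\varepsilon)p_i. \tag{13}$$

We extrapolate from $\mathcal D_r$ to $\mathcal D_1$. Let $\Delta\in\mathcal D_1$. Interpolation at the vertices $V$ of $\mathcal D_r$ gives

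$$D(\Delta)K_{ij}(\Delta)=\sum_Vc_VD(V)K_{ij}(V),\qquad c_V=\prod_l\frac{1+\Delta_l/V_l}2.$$

Let $T=\{l:|\Delta_l|>r\}$. Define $\tilde\Delta_l=r^2/\Delta_l$ for $l\in T$ and $\tilde\Delta_l=\Delta_l$ otherwise. For $l\in T$ we have $|1+\Delta_l/V_l|=(|\Delta_l|/r)(1+\tilde\Delta_l/V_l)$. Since $D(V)>0$, it follows that

$$D(\Delta)|K_{ij}(\Delta)|\le W^r_{ij}\sum_V|c_V|D(V)=W^r_{ij}\,D(\tilde\Delta)\prod_{l\in T}\frac{|\Delta_l|}r.$$

Divide by $D(\Delta)$ and apply Lemma 2.5(i) with $R=1+2\mu$. Each $l\in T$, with $t=|\Delta_l|\le1$, contributes at most the factor

$$\frac tr\cdot\frac{R-r^2/t}{R-t}=1+\frac{t-r}r\cdot\frac{R+r}{R-t}\le1+\Big(\frac1r-1\Big)\chi\le(1+\varepsilon\chi)\Big(1+\frac1n\Big).$$

Thus $W^1_{ij}\le3(1+\varepsilon\chi)^nW^r_{ij}$, and (13) completes the proof. ∎

We can now state the main complexity result.

**Theorem 4.4** (Global complexity). *Let the $P_0$-matrix $M$, the vector $q$, and the numbers $\mu>0$ and $\tau\in(0,1]$ be rational. Put $\chi=1+1/\mu$ and $\varepsilon=\max\{0,\rho(M)/(1+2\mu)-1\}$. Then Algorithm 3.1, run as in Remark 3.4 with $\sigma=2\mu$, yields $x$ with $\|\Phi(\mu,x)\|_\infty\le\tau$. Its running time is at most $(1+\varepsilon\chi)^{2n+2}$ times a polynomial in $\chi$ and the input length. In particular, the time is polynomial in each of the following cases:*

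(i) *$\mu$ and $C$ are fixed, and $\rho(M)\le(1+2\mu)(1+Cn^{-1}\log n)$;*

(ii) *$\mu\ge n$, and $M$ is an arbitrary $P_0$-matrix.*

*Proof.* Combine Theorems 3.3 and 4.3(ii) with Remarks 3.4 and 3.5. By Lemma 2.4(iii), $\varepsilon\le4n/\pi$, so $\ell$ is polynomial in the input length. In case (i), $(1+\varepsilon\chi)^{2n+2}\le n^{O(C\chi)}$. In case (ii), Lemma 2.4(iii) gives $\varepsilon=0$, and $\chi\le2$. ∎

With a larger multiple of $n$, tractability in case (ii) also follows from Rump's cycle bound [17], which makes $B$ a contraction after scaling.

**Corollary 4.5.** *Let $M$ be a rational $P_0$-matrix, and let $q$ and $\eta,\varepsilon\in(0,1]$ be rational.*

(i) *If $\rho(M)\le1/(1+\eta)$, then (1) can be solved exactly in time polynomial in the input length and $1/\eta$. Moreover, $P^{-1}MP$ has handicap $O(n^6/\eta^6)$ for some positive diagonal $P$.*

(ii) *If $\rho(M)\le1$, then a point $x$ with*

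$$|\min\{x_i,y_i\}|\le\varepsilon\max\{x_i,y_i\}\qquad(i=1,\dots,n) \tag{14}$$

*can be found in time polynomial in the input length and $1/\varepsilon$. Solvability of (1) is not required.*

*Proof.* Take $\mu=0$ in (i), and $\mu=\varepsilon/2$, $\eta=\varepsilon$ in (ii). In both cases Theorem 4.3(i) applies, and Lemma 2.5 holds with $R=1+\eta$.

The zero $u^*$ of $G_0$ solves $(I-\Delta B)u=\Delta b$ for a diagonal sign matrix $\Delta$, so it is rational of polynomial length. Run the algorithm with $\sigma=0$ and a tolerance $\tau$ for which $\log(1/\tau)$ is a sufficiently large polynomial. By Lemma 2.5(iii), continued fractions [18] then recover $u^*$ exactly. The corresponding $x$ satisfies

$$(1+\mu)\min\{x_i,y_i\}+\mu\max\{x_i,y_i\}=0.$$

For $\mu=0$ this is (1), and for $\mu=\varepsilon/2$ it implies (14).

For the handicap, let $\mu=0$, let $x$ be arbitrary, and put $s=(I+M)x$ and $d=As$. Then $4x_i(Mx)_i=s_i^2-d_i^2$. Write $s=\Delta d+w$ with $\Delta\in\mathcal D_1$ and $|w_i|=(|s_i|-|d_i|)_+$. Then $d=K(\Delta)w$, so

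$$\sum_i\frac{(d_i^2-s_i^2)_+}{p_i^2}\le\|P^{-1}d\|^2\le n^2\Lambda^2\|P^{-1}w\|^2\le n^2\Lambda^2\sum_i\frac{(s_i^2-d_i^2)_+}{p_i^2}.\qquad∎$$

The handicap bound shows that the method of [8] is also polynomial on the class in (i).

The condition $\rho(M)\le1$ holds when $M$ is monotone after a positive diagonal scaling, because then $\|P^{-1}AP\|\le1$ for some positive diagonal $P$. The converse fails. Gaps of this kind are well known in control theory [15], and we include a small real example.

**Example 4.6.** Index six rows by $(j,\pm)$ with $j\in\mathbb Z/3\mathbb Z$. Let $U,V\in\mathbb R^{6\times3}$ have rows $e_j^\top/\sqrt2$ and $(e_j\pm e_{j+1})^\top/2$, respectively. Both matrices have orthonormal columns. Put $A_0=VU^\top$.

Since $A_0U=V$ and corresponding rows of $U$ and $V$ have equal length, $\|P^{-1}A_0P\|\ge1$ for every positive diagonal $P$.

Suppose that $|z_l|\le|(A_0z)_l|$ for all $l$, with $0\ne z\in\mathbb C^6$. As $\|A_0\|=1$, all these inequalities are equalities and $z=Uc$ for some $c\in\mathbb C^3$. Thus $|c_j\pm c_{j+1}|^2=2|c_j|^2$ for all $j$. This makes $c_1,c_2,c_3$ three nonzero, mutually orthogonal vectors in a real plane, which is impossible.

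For $A=tA_0$ with $t$ slightly larger than $1$, the matrix $M=(I-A)(I+A)^{-1}$ therefore has $\rho(M)<1$, but no positive diagonal scaling makes it monotone.

## 5. Sharpness of the threshold

We replace each complementary pair of a given problem by a chain of weakly nonlinear stages. The chain damps signals for all complex slopes in a slightly smaller disc, but amplifies positive signals at the real slope imposed by (2).

Fix $\mu\ge0$, $\beta\in[0,1)$ and $0<r<\gamma(1-\beta)$. Put

$$g=\gamma(1-\beta)-r,\qquad c=\Big(1+\frac r4+\frac g8\Big)^{-1}\in[4/5,1).$$

Then

$$c\Big(1+\frac r4\Big)\le1-\frac g{10},\qquad c\Big(1+\frac{\gamma(1-\beta)}4\Big)\ge1+\frac g{10}. \tag{15}$$

Let $M_0$ be a $P$-matrix of order $m$, let $\bar q\in\mathbb R^m$ and $k\ge1$, and put $n=mk$. Index $s,d\in\mathbb R^n$ by pairs $(i,j)$ with $1\le i\le m$ and $0\le j<k$. Introduce $z\in\mathbb R^m$, write $d_{i,k}:=z_i$, and impose

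$$d_{i,0}=-(M_0z+\bar q)_i,\qquad d_{i,j+1}=c\,(d_{i,j}+s_{i,j}/4)\quad(0\le j<k). \tag{16}$$

**Lemma 5.1.** *The equations (16) determine $z$ and $d=As+b$ as affine functions of $s$. The pair $(A,b)$ is the Cayley form of a problem (1) with a $P$-matrix $M$. If $(1-g/10)^k\|M_0\|_\infty<1$, then $\rho(M)\le1/r$.*

*Proof.* Set $\bar q=0$ and $s=\Delta d$ in (16). Then $(I+\Omega M_0)z=0$, where $\Omega$ is diagonal with

$$\Omega_i=\prod_{j=0}^{k-1}c(1+\Delta_{i,j}/4).$$

If $I+\Omega M_0$ is nonsingular, then $z$, $d$ and $s$ vanish.

For $\Delta\in\mathcal D_1$, the matrix $\Omega$ is positive, so $I+\Omega M_0$ is nonsingular. The case $\Delta=0$ shows that (16) determines $z$ and $d$. The general case shows that $I-\Delta A$ is nonsingular on $\mathcal D_1$.

Put $M=(I-A)(I+A)^{-1}$ and $q=-(I+M)b/2$. By (6), $\det(I-\Delta+(I+\Delta)M)$ has no zero on $\mathcal D_1$. It equals $2^n$ at $\Delta=-I$, and its values at the other vertices are $2^n$ times the principal minors of $M$. Hence $M$ is a $P$-matrix.

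For complex $\Delta$ with $\|\Delta\|\le r$, (15) gives $|\Omega_i|\le(1-g/10)^k$. Under the last hypothesis $\|\Omega M_0\|_\infty<1$, so $I-\Delta A$ is again nonsingular. ∎

First we show that the exponential factor in Theorem 4.3(ii) is necessary.

**Proposition 5.2.** *Let $\mu\ge0$, $0<\varepsilon\le1$, and let $n$ be even. There is a $P$-matrix $M$ of order $n$ with $\rho(M)\le(1+2\mu)(1+\varepsilon)$ such that $B$ is $\Lambda$-balanced only if*

$$\Lambda\ge\frac\gamma{10}\Big(1+\frac{\gamma\varepsilon}{20}\Big)^{n/2-1}.$$

*Proof.* Take $m=1$, $M_0=1$, $k=n$, $\beta=0$ and $r=\gamma/(1+\varepsilon)$. Then $g\ge\gamma\varepsilon/2$, and Lemma 5.1 bounds $\rho(M)$.

The stages form a cycle. For $\Delta\in\mathcal D_1$, put $a_l=c(1+\gamma\Delta_l/4)$. Solving (16) with $\bar q=0$ and $s=\gamma(\Delta d+e_j)$ gives, for $i\ne j$,

$$|K_{ij}(\Delta)|=\frac{\gamma c}4\cdot\frac{\prod_{l\in J}a_l}{1+\prod_la_l},$$

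where $J$ consists of the stages strictly between $j$ and $i$ in cyclic order.

Let $i$ and $j$ be opposite, so that $|J|=n/2-1$. Take $\Delta_l=1$ on $J$ and $\Delta_l=-1$ elsewhere. Then $\prod_la_l\le1$, and (15) gives $W^1_{ij}\ge(\gamma/10)(1+g/10)^{n/2-1}$. The same bound holds for $W^1_{ji}$. Since $\Lambda^2\ge W^1_{ij}W^1_{ji}$, the claim follows. ∎

For odd $n$, add a diagonal block equal to $1$. The next theorem applies to all algorithms.

**Theorem 5.3** (Reduction). *Let $\mu,\beta,r$ be rational and as above. Let a $P$-LCP $(M_0,q_0)$ of order $m$ have integer entries of modulus at most an integer $H$. Put $\Gamma=m!H^m$ and $T=12\Gamma^4$, and let $k\ge10g^{-1}\log_2T$. In time polynomial in $k$ and the input length one can construct a $P$-LCP $(M,q)$ of order $mk$, with $\rho(M)\le1/r$, that has the following property. From any rational $x$ satisfying*

$$|\varphi(\mu,x_i,y_i)|\le\beta|x_i-y_i|+1\quad\text{for all }i, \tag{17}$$

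*the exact solution of $(M_0,q_0)$ can be computed in polynomial time.*

*Proof.* Use (16) with $\bar q=Qq_0$ and $Q=2^kT$. The choice of $k$ gives

$$(1+g/10)^k\ge T,\qquad(1-g/10)^k\le1/T.$$

Since $\|M_0\|_\infty\le mH\le\Gamma<T$, Lemma 5.1 applies. The construction uses only rational linear algebra.

Let $x$ satisfy (17), and let $s,d,z$ be the corresponding vectors. Then $|(1+2\mu)s_l-|d_l||\le\beta|d_l|+1+2\mu$ for each index $l$. Thus

$$s_l=\gamma\theta_l|d_l|+\xi_l,\qquad\theta_l\in[1-\beta,1+\beta],\quad|\xi_l|\le1.$$

Let $\psi_i$ be the composition of the maps $t\mapsto c(t+\gamma\theta_{i,j}|t|/4)$ for $j=0,\dots,k-1$. Each of these maps is increasing, positively homogeneous and $3/2$-Lipschitz. By (15),

$$\psi_i(t)\ge Tt\quad(t\ge0),\qquad t/T\le\psi_i(t)\le0\quad(t\le0). \tag{18}$$

The terms $\xi_l$ change the output of a chain by at most $2^k$. Put $\tilde z=z/Q$, $\tilde w=M_0\tilde z+q_0$ and $\hat z_i=\psi_i(-\tilde w_i)$. We obtain $\|\tilde z-\hat z\|_\infty\le1/T$, and (18) gives

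$$|\min\{\hat z_i,\tilde w_i\}|\le\max\{|\hat z_i|,|\tilde w_i|\}/T.$$

Let $z^*$ be the solution of $(M_0,q_0)$. By Cramer's rule, its nonzero entries lie in $[1/\Gamma,\Gamma]$. With $E=\|\tilde z-z^*\|_\infty$, the preceding estimates yield

$$\|\min\{\tilde z,\tilde w\}\|_\infty\le\frac{mH(\Gamma+E+1)+1}T\le\frac{3\Gamma^2(1+E)}T. \tag{19}$$

As in [4], $\min\{\tilde z,\tilde w\}=(I-\Theta+\Theta M_0)(\tilde z-z^*)$ for a diagonal $\Theta$ with entries in $[0,1]$. The determinant of $I-\Theta+\Theta M_0$ is a convex combination of $1$ and the principal minors of $M_0$, so it is at least $1$. The entries of this matrix have modulus at most $H$, so its inverse has $\infty$-norm at most $\Gamma$. Now (19) gives $E\le(1+E)/(4\Gamma)$, and hence $E\le1/(3\Gamma)$.

The support of $z^*$ is therefore $S=\{i:\tilde z_i>1/(2\Gamma)\}$. Solving $(M_0)_{SS}z^*_S=-(q_0)_S$ gives $z^*$. ∎

**Corollary 5.4.** *Fix rational $\delta\in(0,1)$ and $\beta\in[0,1)$. Each of the following tasks is $P$-LCP-hard, even when $M$ is a $P$-matrix.*

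(i) *For fixed rational $\mu\ge0$, find $x$ with $\|\Phi(\mu,x)\|_\infty\le1$, given that $\rho(M)\le(1+2\mu)(1+n^{\delta-1})$.*

(ii) *Find $x$ satisfying (17), where $\mu=\mu(n)\in[0,n^{1-\delta}]$ is any prescribed rational sequence computable in time polynomial in $n$.*

(iii) *Find $x$ satisfying (14) with $\varepsilon=1/4$.*

*Proof.* In (i), use Theorem 5.3 with $\beta=0$ and $r=\gamma\big(1-1/(2\lceil n^{1-\delta}\rceil)\big)$. Then $1/r\le(1+2\mu)(1+n^{\delta-1})$. In (ii), take $r=\gamma(1-\beta)/2$.

In both cases $10/g\le C_0n^{1-\delta}$ with a constant $C_0$. Since $n=mk$, the requirement on $k$ holds for $k\ge(C_0m\log_2T)^{1/\delta}$, which is polynomial in the length of $(M_0,q_0)$.

Finally, (14) with $\varepsilon=1/4$ implies $\frac35|d_i|\le s_i\le\frac53|d_i|$. This gives (17) with $\mu=0$ and $\beta=2/3$, so (iii) follows from (ii). ∎

The restriction $\beta<1$ is necessary unless $P$-LCP is polynomially solvable. For $\beta=1$, the solution of the linear system $x+y=(1,\dots,1)^\top$ already satisfies $|\varphi(0,x_i,y_i)|\le|x_i-y_i|+1$. For general $\mu$, the right side $2\mu\gamma(1,\dots,1)^\top$ gives a point satisfying (17).

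## 6. Conclusions

For fixed $\mu>0$, the SSPM-equations of a $P_0$-LCP have a complexity threshold at $\rho(M)=1+2\mu$. They are solvable in polynomial time up to a relative excess of order $(\log n)/n$, and they are $P$-LCP-hard at a relative excess $n^{\delta-1}$. Without information on $\rho(M)$, the choice $\mu\ge n$ makes them tractable, while $\mu\le n^{1-\delta}$ leaves them $P$-LCP-hard. These are worst-case statements about classes of matrices, and individual problems above the threshold may be easy.

The results concern affine mappings. The exponents have not been optimized, and no numerical experiments were made. Our bounds are polynomial in $1/\mu$ rather than in $\log(1/\mu)$, so they do not decide whether (1) can be solved exactly in polynomial time on the whole class $\rho(M)\le1$.

## References

[1] A. Barvinok: Combinatorics and Complexity of Partition Functions. Springer, Cham, 2016.

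[2] J. Burke, S. Xu: Complexity of a noninterior path-following method for the linear complementarity problem. J. Optim. Theory Appl. 112 (2002), 53–76.

[3] B. Chen, N. Xiu: A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen–Mangasarian smoothing functions. SIAM J. Optim. 9 (1999), 605–623.

[4] X. Chen, S. Xiang: Computation of error bounds for P-matrix linear complementarity problems. Math. Program. 106 (2006), 513–525.

[5] R. W. Cottle, J.-S. Pang, R. E. Stone: The Linear Complementarity Problem. Academic Press, Boston, 1992.

[6] Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026).

[7] J. Doyle: Analysis of feedback systems with structured uncertainties. IEE Proc. D 129 (1982), 242–250.

[8] M. E.-Nagy, L. A. Végh: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026).

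[9] L. Fang: A new non-interior continuation method for $P_0$-NCP based on a SSPM-function. Appl. Math. 56 (2011), 389–403.

[10] J. Fearnley, S. Gordon, R. Mehta, R. Savani: Unique end of potential line. J. Comput. Syst. Sci. 114 (2020), 1–35.

[11] T. D. Hansen, P. B. Miltersen, U. Zwick: Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. J. ACM 60 (2013), Article 1.

[12] Z.-H. Huang, J. Han, D. Xu, L. Zhang: The non-interior continuation methods for solving the $P_0$ function nonlinear complementarity problem. Sci. China, Ser. A 44 (2001), 1107–1114.

[13] M. Kojima, N. Megiddo, T. Noma, A. Yoshise: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[14] H. Ma, L. A. Végh, A. Vladu: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026).

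[15] A. Packard, J. Doyle: The complex structured singular value. Automatica 29 (1993), 71–109.

[16] L. Qi, D. Sun, G. Zhou: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. 87 (2000), 1–35.

[17] S. M. Rump: Theorems of Perron–Frobenius type for matrices without sign restrictions. Linear Algebra Appl. 266 (1997), 1–42.

[18] A. Schrijver: Theory of Linear and Integer Programming. Wiley, Chichester, 1986.

[19] O. Toker, H. Özbay: On the complexity of purely complex $\mu$ computation and related problems in multidimensional systems. IEEE Trans. Autom. Control 43 (1998), 409–414.
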